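# Sampling Sparse Linear Model Posteriors with Subpolynomially Many Linear Solves, for Data Drawn from the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for sparse linear models scales because it reduces to a small number of weighted least squares problems, but it replaces the posterior by a Gaussian. We show that, for data drawn from the model, the true posterior can be sampled with subpolynomially many such problems. The design matrix is fixed but arbitrary, and may be underdetermined. The prior is any proper product of $q$ Laplace potentials on linear filters, such as wavelets combined with total variation, and the hyperparameters are known. Our algorithm needs no warm start. It reaches total variation error $\varepsilon$, averaged over the data, with $\exp(O(\sqrt{L\log L}))=(q/\varepsilon)^{o(1)}$ exact linear solves, where $L=O(\log(q/\varepsilon))$. This count does not depend on the noise level or on any condition number.

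## 1. Introduction

Experimental design and uncertainty quantification for sparse linear models (SLMs) require posterior covariances in very high dimension. Seeger (2010) argues that methods at this scale must consist of few global steps, each reducible to numerical linear algebra. He regards an accurate representation of the posterior as unattainable at present, and studies the Gaussian variational approximation, whose bottleneck is the computation of marginal variances. Papandreou & Yuille (2011) estimate these variances from Gaussian samples, at one linear solve per sample. The error of the Gaussian approximation itself remains. Can it be removed, while keeping the number of solves small?

The sampling guarantees known to us do not settle this. The scale mixture Gibbs sampler (Park & Casella, 2008) uses one solve per sweep. For independent coefficients and unknown noise variance, Lee & Zhang (2024) bound its mixing time by a polynomial in the dimension. Dikin walks on polytopes also have polynomial bounds (Chen & Kook, 2026). Composite samplers assume an oracle for sampling the nonsmooth part (Liu & Chewi, 2026), which for a coupled prior is much of the problem. Subpolynomial query complexity is known for smooth, well-conditioned targets, with unrestricted computation between queries (OpenAI, 2026). An underdetermined SLM posterior is neither smooth nor strongly log-concave.

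We prove that $(q/\varepsilon)^{o(1)}$ solves suffice for every fixed design and every proper Laplace prior. Unlike the results above, ours is an average over data drawn from the model. This assumption enters in two ways. It makes the posterior covariance at most a subpolynomial multiple of a computable Gaussian covariance. It also lets a linear estimate determine the signs of so many filter responses that the remaining potentials form a well-scaled problem. We sample that problem by a double loop algorithm.

The algorithm and the main theorem are given in Section 2. Section 3 develops estimates for Laplace potentials, and Section 4 derives the two consequences of model-drawn data. Convergence is proved in Section 5.

## 2. Posterior Sampling for Sparse Linear Models

Let $X\in\mathbb R^{m\times n}$ be arbitrary, and let $B\in\mathbb R^{q\times n}$ have rank $n$ and nonzero rows $b_j^T$. After absorbing the noise level and the prior scale parameters, the model is

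$$P(u)\propto e^{-\|Bu\|_1},\qquad y\mid u\sim\mathcal N(Xu,I). \tag{1}$$

We write $\pi_y$ for the posterior.

A *solve* is the exact computation of $A^{-1}v$ for a matrix $A=aX^TX+B^TDB$, with $a\ge0$ and $D$ positive diagonal. One solve gives a draw from $\mathcal N(A^{-1}h,A^{-1})$, namely $A^{-1}(h+\sqrt a X^Tg_1+B^TD^{1/2}g_2)$ with standard Gaussian $g_1,g_2$.

Throughout, $C,c$ denote positive universal constants, and $|v|_A^2=v^TAv$. The accuracy parameter $L$ is at least $\log q$ and at least a large universal constant. We set

$$R=CL^2,\qquad \Lambda=CL^3,\qquad \Theta=e^{C\sqrt{L\log L}},\qquad \alpha=(256\,\Theta\Lambda^2)^{-1},$$

with sufficiently large constants, chosen in this order.

### 2.1. A Scalable Algorithm

**Gaussian covariances.** We first compute $A_0=\sum_jb_jb_j^T/\gamma_j$ such that

$$\gamma_j\le |b_j|_{A_0^{-1}}\le4\gamma_j\quad\text{for all }j. \tag{2}$$

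To do so, start from $\gamma=1$ and iterate $\gamma_j\leftarrow\frac12|b_j|_{A_0^{-1}}$. Up to the factor $\frac12$, this is the variational update of Seeger (2010) without data, and also the $\ell_1$ Lewis weight iteration of Cohen & Peng (2015). They show that it halves sup-norm distances in $\log\gamma$, and that its first iterate is within a factor $q^{O(1)}$ of the fixed point. Hence $O(\log L)$ iterations give (2), even if the variances are only known within a factor $1.1$. Such estimates take $O(L)$ Gaussian draws per iteration.

Next put

$$A_1=X^TX+A_0,\qquad M=\Lambda^2A_1,\qquad \kappa_j=|b_j|_{A_1^{-1}},$$

and estimate numbers $k_j\in[\kappa_j,2\kappa_j]$ in the same way. This preparation does not use $y$ and fails with probability at most $e^{-L}$. We condition on its success.

**Screening.** Compute

$$\hat u=A_1^{-1}X^Ty,\qquad \mathcal A=\{j:|b_j^T\hat u|\le3Rk_j\},\qquad h=X^Ty-\sum_{j\notin\mathcal A}\operatorname{sign}(b_j^T\hat u)\,b_j .$$

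Potentials outside the *active set* $\mathcal A$ are treated as linear. Define also

$$\Psi(u)=\sum_{j\in\mathcal A}\frac{\Lambda}{2k_j}\big(|b_j^T(u-\hat u)|-Rk_j\big)_+^2 .$$

**Double loop.** Start at $u=\hat u$, and repeat the following steps $n_{\rm out}=\lceil CL^{14}/\alpha\rceil$ times.

1. Draw $z\sim\mathcal N(u,(\alpha M)^{-1})$.
2. Set $w=0$ and perform $n_{\rm in}=\lceil CL^3/\alpha\rceil$ sweeps. In each sweep, draw
$$v\sim\mathcal N\big(A^{-1}(h+\alpha Mz),A^{-1}\big),\qquad A=X^TX+\alpha M+\sum_{j\in\mathcal A}w_jb_jb_j^T .$$
Then draw the $w_j$, $j\in\mathcal A$, independently from inverse Gaussian laws with mean $1/|b_j^Tv|$ and shape $1$.
3. Set $u=v-M^{-1}\nabla\Psi(v)$.

The output is the last $v$. Steps 1 and 2 form a proximal sampler (Lee et al., 2021), whose conditional draw is approximated by Gibbs sampling. Step 3 pulls back filter responses that have strayed far from the linear estimate.

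### 2.2. Main Result and Posterior Variances

**Theorem 1** *Fix any $X$, any $B$ of rank $n$, and $\varepsilon\in(0,1/2)$. Let $L=C\log(q/\varepsilon)$, and let $\hat\pi_y$ be the law of the output given $y$. If $y$ is drawn from (1), then*

$$\mathbb E_y\,\mathrm{TV}(\hat\pi_y,\pi_y)\le\varepsilon .$$

*The algorithm uses at most $\exp(C\sqrt{L\log L})$ solves. Its other work, per solve, consists of $O(1)$ multiplications by $X$, $B$ and their transposes, and $O(m+q)$ scalar operations and random draws.*

For a candidate measurement $a$, the design score of Seeger (2010) is $\log(1+\mathrm{Var}[a^Tu\mid y])$, evaluated under the variational Gaussian. It can now be evaluated under the true posterior.

**Corollary 2** *In the setting of Theorem 1, let $a_1,\dots,a_r$ be vectors, possibly depending on $y$, and let $\eta\in(0,1)$. Take $k=O(\eta^{-2}\log(r/\varepsilon))$ independent runs at accuracy $\varepsilon/(2k)$. With probability at least $1-\varepsilon$ over $y$ and the runs, they determine all $\mathrm{Var}[a_i^Tu\mid y]$ within a factor $1\pm\eta$.*

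Proof. Except with probability $\varepsilon/2$, the runs can be coupled to exact posterior samples. Log-concave variables have bounded kurtosis, so the median of means estimator applies to halved squared differences of pairs of samples. ∎

## 3. Laplace Potentials and Transport

For $\beta\ge1$, let $\mathcal P(\beta)$ be the class of probability densities $\rho\propto e^{-U}$ with

$$U(u)=\tfrac12|u|_H^2-h^Tu+V(u),\qquad V(u)=\sum_jc_j|x_j|,\qquad x_j=\theta_j^Tu .$$

Here $h$ is arbitrary, the $\theta_j$ are unit vectors, $c_j>0$, and

$$0\preceq H\preceq\beta I,\qquad \sum_jc_j\theta_j\theta_j^T\preceq I. \tag{3}$$

In particular $\sum_jc_j\le n$. We write $p_j$ for the density of $x_j$. The estimates of this section are uniform in $h$.

We use the following facts on log-concave measures. The first three are classical; see Brazitikos et al. (2014) and Klartag & Lehec (2024).

* **(F1)** On the line, with standard deviation $s$, the density is at most $1/s$, and a deviation $ts$ from the mean has probability at most $Ce^{-ct}$. An isotropic density in dimension at most two is bounded by $Ce^{-c|x|}$.
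* **(F2)** (Borell) If a centrally symmetric convex set has mass $1-\delta$, the complement of its threefold dilate has mass at most $\delta^2/(1-\delta)$.
* **(F3)** (Brascamp–Lieb) If $U-\frac12|u|_H^2$ is convex, then $\mathrm{Cov}(\rho)^{-1}\succeq H$.
* **(F4)** (Kannan–Lovász–Simonovits theorem; Bizeul et al., 2026, Theorem 1.1) Every isotropic log-concave measure satisfies $\mathrm{Var}f\le C\,\mathbb E|\nabla f|^2$.

We also need a description of the Gibbs weights. Note that $|x|=\sqrt{2/\pi}\int_0^\infty(1-e^{-x^2/2r^2})\,dr$. Comparing Laplace transforms shows that, given $u$, the variable $c_j^2w_j$ has the law of $\sum r^{-2}$, summed over a Poisson process on $(0,\infty)$ with intensity

$$\sqrt{2/\pi}\;c_j\,e^{-x_j^2/2r^2}\,dr. \tag{4}$$

### 3.1. Counting Nearby Kinks

The curvature of $V$ is concentrated on the hyperplanes $x_j=0$, which we call kinks.

**Lemma 3** *For $\rho\in\mathcal P(\beta)$, the Fisher matrix $J=\mathbb E\,\nabla U\nabla U^T$ satisfies*

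$$\mathrm{Cov}(\rho)^{-1}\preceq J=H+\sum_j2c_jp_j(0)\theta_j\theta_j^T\preceq3\beta I,$$

*and $p_j(0)\le\sqrt\beta$. Moreover, for $a_j\in[0,1]$, $r_j\ge0$ and $t\ge1$,*

$$\rho\Big(\sum_jc_ja_j1_{\{|x_j|\le r_j\}}\ge C(S+t)\Big)\le e^{-t},\qquad S=\sqrt\beta\sum_jc_ja_jr_j. \tag{5}$$

Proof. The formula for $J$ is integration by parts, and the first inequality is the Cramér–Rao bound. Since $2p_j(0)\le\int|p_j'|\le\mathbb E|\theta_j^T\nabla U|\le\|J\|^{1/2}$, we have $\|J\|\le\beta+\|J\|^{1/2}$. Hence $\|J\|\le3\beta$ and $p_j(0)\le\sqrt\beta$.

The marginal on any $l$-dimensional subspace also has Fisher matrix at most $3\beta I$. By Stam's inequality, its entropy is at least $\frac l2\log\frac{2\pi e}{3\beta}$. A log-concave density on $\mathbb R^l$ is at most $e^{l-\text{entropy}}$ (Bobkov & Madiman, 2011). So this marginal density is at most $(C\sqrt\beta)^l$.

Expand the $k$-th moment of the sum in (5) over sequences $j_1,\dots,j_k$. Call position $i$ *free* if $\theta_{j_i}$ is at distance at least $1/2$ from the span of the earlier vectors. Within the span of the free vectors, the free constraints define a set of volume at most $\prod_{i\text{ free}}4r_{j_i}$. Therefore all constraints hold with probability at most $\prod_{i\text{ free}}C\sqrt\beta\,r_{j_i}$.

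Sum over $j_k$, then over $j_{k-1}$, and so on. At each position, the free choices contribute at most $CS$. For the other choices $|P\theta_j|^2\ge3/4$, where $P$ is a projector of rank below $k$, so their $c_j$ sum to at most $4k/3$ by (3). The moment is thus at most $(CS+4k/3)^k$. Markov's inequality with $k=\lceil t\rceil$ gives (5). ∎

For a vector field $\Delta$ with symmetric Jacobian $\nabla\Delta\succ-I$, define the nonnegative functions of $u$

$$\chi(\Delta)=V(u+\Delta)-V(u)-\Delta^T\nabla V(u),\qquad \mathcal E=\operatorname{tr}\psi(I+\nabla\Delta),$$

where $\psi(t)=t-1-\log t$. The next lemma shows that a field cannot behave exceptionally at the kinks without paying in $\mathcal E$.

**Lemma 4** *Let $\rho\in\mathcal P(\beta)$ and $\ell=1/(C_1\sqrt\beta L)$, with $C_1$ a large constant. Let $\Delta$ be $C^1$ and as above. For every symmetric matrix $0\preceq N\preceq I$ and every constant vector $D$,*

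$$\mathbb E\,\chi(N\Delta)\le C\,\mathbb E\big[|N\Delta|^2/\ell+\ell\mathcal E\big]+3ne^{-L}, \tag{6}$$

$$\sum_jc_jp_j(0)\min\{(\theta_j^TD)^2,\ell^2\}\le C\,\mathbb E\big[\chi(\Delta)+|\Delta-D|^2/\ell+\ell\mathcal E\big]+Cne^{-L/2}. \tag{7}$$

Proof. *Slopes.* Fix $j$, draw $u\sim\rho$, and put $f(s)=U(u+s\theta_j)-U(u)$ and $a=\beta^{-1/2}$. As $\mathbb Ee^{-f(\pm a)}=1$, both values $f(\pm a)$ are at least $-L$ with probability at least $1-2e^{-L}$. With $a_i=|\theta_i^T\theta_j|$,

$$f(a)+f(-a)\le1+2a\sum_ic_ia_i1_{\{|x_i|\le aa_i\}} .$$

By (5), with $S\le1$, this is at most $CL$ with probability at least $1-e^{-L}$. On these events $f(\pm a)\le CL$, and convexity gives $|f'|\le1/\ell$ on $[-2\ell,2\ell]$.

Condition $\rho$ on a line parallel to $\theta_j$, parameterized by $x_j$, and let $p$ be the conditional density. Call the line *regular* if $|(\log p)'|\le1/\ell$ on $I_\ell=[-\ell,\ell]$. Let $\mathcal B_j$ be the event that $x_j\in I_\ell$ and the line is irregular. We have shown that $\rho(\mathcal B_j)\le3e^{-L}$.

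*One line.* Let $\zeta(t)=t^2/(1+|t|)$, which is convex and satisfies $\zeta(t)\le2\psi(1+t)$. For a $C^1$ function $g$, put $g_*=\sup_{I_\ell}|g|$. Then $g_*\le\operatorname{avg}|g|+2\ell\operatorname{avg}|g'|$, with averages over $I_\ell$. One of these two terms is at least $g_*/2$. On a regular line, $p/p(0)\in[1/e,e]$ on $I_\ell$, so Jensen's inequality gives

$$p(0)\min\{g_*^2,\ell g_*\}\le C\int\big[g^2/\ell+\ell\zeta(g')\big]p. \tag{8}$$

Put $\chi_1(x,d)=|x+d|-|x|-d\operatorname{sign}x$, so that $0\le\chi_1\le2|d|1_{\{|x|\le|d|\}}$.

For (6), take $d=\theta_j^TN\Delta$. Outside $I_\ell$ we have $\chi_1\le2d^2/\ell$. On a regular line, $\int_{I_\ell}\chi_1p\le Cp(0)\min\{d_*^2,\ell d_*\}$, to which (8) applies. On $\mathcal B_j$ we use $\chi_1\le d^2/\ell+1$. Thus

$$\mathbb E\chi_1(x_j,d)\le C\,\mathbb E[d^2/\ell+\ell\zeta(d')]+3e^{-L}.$$

For (7), take $d=\theta_j^T\Delta$, $g=d-\theta_j^TD$ and $s=\min\{|\theta_j^TD|,\ell\}$, and consider a regular line. If $g_*>s/2$, then (8) bounds $p(0)s^2$. Otherwise $\chi_1(x,d)\ge s/2$ on an interval of length $s/4$ adjacent to zero, so $p(0)s^2\le C\int\chi_1p$.

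Now $p_j(0)$ is the average of $p(0)$ over lines, and $p(0)\le\int_{I_\ell}(p/(2\ell)+|p'|)$. Irregular lines therefore contribute to $p_j(0)s^2$ at most

$$\ell^2\Big(\rho(\mathcal B_j)/(2\ell)+\sqrt{3\beta\rho(\mathcal B_j)}\Big)\le Ce^{-L/2}.$$

*Summation.* Let $(\lambda_i,e_i)$ be the eigenpairs of $\nabla\Delta$, and put $\omega_{ji}=\frac12[(e_i^TN\theta_j)^2+(e_i^T\theta_j)^2]$. Then

$$|\theta_j^TN\nabla\Delta\,\theta_j|\le\sum_i\omega_{ji}|\lambda_i|,\qquad \sum_i\omega_{ji}\le1,\qquad \sum_jc_j\omega_{ji}\le1 .$$

By convexity, $\sum_jc_j\zeta(\theta_j^TN\nabla\Delta\,\theta_j)\le\sum_i\zeta(\lambda_i)\le2\mathcal E$. Summing the one-line bounds with weights $c_j$, and taking $N=I$ for (7), proves both claims. ∎

### 3.2. Entropy Along Transport Maps

The identity below underlies the transport proofs of Cordero-Erausquin (2002). Ascolani et al. (2024) use partial transport steps to analyze Gibbs samplers for smooth targets.

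**Lemma 5** *Let $\rho\in\mathcal P(\beta)$, and let $f$ be a positive, locally Lipschitz density with finite second moment. Let $\mathrm{id}+\Delta$ be the optimal quadratic transport from $\rho$ to $f$. Then*

$$\mathrm{KL}(f\|\rho)=\mathbb E_\rho\big[\tfrac12|\Delta|_H^2+\chi(\Delta)+\mathcal E\big]. \tag{9}$$

*Let $G$ be a linear Gaussian observation channel with precision $W$, so that $\mathrm{KL}(G_u\|G_{u'})=\frac12|u-u'|_W^2$. For every symmetric $0\preceq N\prec I$,*

$$\mathrm{KL}(fG\|\rho G)\le\mathbb E_\rho\big[\tfrac12|N\Delta|_H^2+\chi(N\Delta)+\operatorname{tr}\big(N\psi(I+\nabla\Delta)\big)+\tfrac12|(I-N)\Delta|_W^2\big]. \tag{10}$$

Proof. Between positive, locally Hölder densities on $\mathbb R^n$, the optimal map is a $C^1$ diffeomorphism with positive definite Jacobian (Cordero-Erausquin & Figalli, 2019).

The map $S=\mathrm{id}+N\Delta$ is injective. Indeed, suppose two points have the same image. Let $d$ be their difference and $e$ the difference of their images under $\mathrm{id}+\Delta$. Then $d=-(I-N)^{-1}Ne$, so $d^Te\le0$, and strict monotonicity forces $d=0$.

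Change variables and integrate by parts. The latter is justified by cutoffs, since $\Delta,\nabla U\in L^2(\rho)$ and $\operatorname{tr}(N\nabla\Delta)$ is bounded below. This gives

$$\mathrm{KL}(S_\#\rho\|\rho)=\mathbb E_\rho\big[\tfrac12|N\Delta|_H^2+\chi(N\Delta)+\operatorname{tr}(N\nabla\Delta)-\log\det(I+N\nabla\Delta)\big].$$

The same computation with $N=I$ is (9). By operator concavity of the logarithm,

$$\log\det(I+N\nabla\Delta)=\operatorname{tr}\log\big(I-N+N^{1/2}(I+\nabla\Delta)N^{1/2}\big)\ge\operatorname{tr}\big(N\log(I+\nabla\Delta)\big).$$

Finally, draw $u\sim\rho$ and an observation from $G_{u+\Delta(u)}$. Compare the joint law of $S(u)$ and this observation with $\rho\otimes G$. The chain rule and data processing give (10). This last step is the shifted composition argument of Altschuler & Chewi (2023). ∎

## 4. Consequences of Model-Drawn Data

In this section we use coordinates in which $A_0=I$, and write $b_j=c_j\theta_j$. By (2),

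$$I/4\preceq\sum_jc_j\theta_j\theta_j^T\preceq I .$$

In particular, the prior belongs to $\mathcal P(1)$.

### 4.1. The Posterior Covariance

**Lemma 6** *The prior covariance is at most $CL^2A_0^{-1}$.*

Proof. Let $s^2$ be its norm, and put $r_0=CL\max\{s,1\}$. Draw $u$ from the prior, and then the Gibbs weights $w$. By (F1), $\max_j|x_j|\le r_0$ with probability at least $0.99$. For such $u$, the process (4) has at least $c\,c_jr_0$ points in $[r_0,2r_0]$ in expectation.

The matrix Chernoff bound (Tropp, 2012) states that a sum of independent matrices between $0$ and $I$, with mean at least $\mu I$, is at least $\mu I/2$ except with probability $ne^{-\mu/8}$. It extends to Poisson sums by a limit. Hence $W=\sum_jw_jb_jb_j^T\succeq(c/r_0)I$ with probability at least $0.98$.

Given $w$, we have $u\sim\mathcal N(0,W^{-1})$. So every unit marginal has mass at least $1/2$ in an interval of length $C\sqrt{r_0}$. By (F1), $s^2\le Cr_0$, and thus $s\le CL$. ∎

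We pass from prior to posterior by stochastic localization (Eldan, 2013), controlling traces of powers as in Chen (2021). Localization along a subspace was used by Bizeul (2022). The usual third moment bound loses a fixed amount for each doubling of the observation precision. The last estimate in the next lemma makes these losses summable, and so removes all dependence on the noise level.

**Lemma 7** *Let $t>0$, let $\rho\in\mathcal P(\max\{t,1\})$, and let $P$ be an orthogonal projector with $HP=tP$. Let $\bar u,\Sigma$ be the mean and covariance of $\rho$, and put*

$$\xi=\Sigma^{-1/2}(u-\bar u),\qquad T_k=\mathbb E\big[\xi\xi^T(P(u-\bar u))_k\big],\qquad \nu=\Big\|\sum_kT_k^2\Big\|.$$

*Then $\nu\le C\min\{\|\Sigma\|,t^{-1}\}$. If $t\ge1$, then $\nu\le Ct^{-3/2}$.*

Proof. By duality, $\sqrt\nu$ is the supremum of $\mathbb E[(a^T\xi)\,F^T(u-\bar u)]$ over unit vectors $a$ and fields $F=PG^T\xi$ with $\|G\|_{\rm HS}=1$. By Cauchy–Schwarz and (F4), the square of this expectation is at most

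$$\mathrm{Var}(\xi^TGP\Sigma^{1/2}\xi)\le C\|P\Sigma P\| .$$

Together with (F3), this proves the first claim.

For the second, we show that

$$t^2\nu\le C/s,\qquad s=\min_j(\mathrm{Var}\,x_j)^{1/2}. \tag{11}$$

This suffices, since $s\ge(3t)^{-1/2}$ by Lemma 3. To prove (11), we replace $|x|$ in $V$ by $\sqrt{x^2+\eta^2}$. All moments converge as $\eta\to0$.

Put $g=\nabla V-\mathbb E\nabla V$, so that $\nabla U=H(u-\bar u)+g$. The divergence of $(a^T\xi)F$ is linear in $\xi$ and has mean zero. Integration by parts and $HF=tF$ give

$$t\,\mathbb E[(a^T\xi)F^T(u-\bar u)]=-\mathbb E[(a^T\xi)F^Tg].$$

It remains to show that $\mathrm{Var}(F^Tg)\le C/s$.

We use the following inequality: if $\nabla f=G_1+(\nabla^2V)G_2$, then

$$\mathrm{Var}f\le C\,\mathbb E|G_1|_\Sigma^2+2\,\mathbb E|G_2|^2_{\nabla^2V}. \tag{12}$$

To check it, change coordinates so that $\Sigma=I$, and let $\mathcal L$ be the Langevin generator of $\rho$. For $\varphi\in C_c^\infty$ we have $\mathrm{Cov}(f,-\mathcal L\varphi)=\mathbb E\nabla f^T\nabla\varphi$. Bochner's identity gives $\mathbb E|\nabla\varphi|^2_{\nabla^2V}\le\mathbb E(\mathcal L\varphi)^2$, and (F4) gives $\mathbb E|\nabla\varphi|^2\le C\,\mathbb E(\mathcal L\varphi)^2$. Apply Cauchy–Schwarz to the two parts of $\nabla f$, and use that the functions $\mathcal L\varphi$ are dense among centered functions in $L^2(\rho)$.

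The second derivative of $\sqrt{x^2+\eta^2}$ has integral $2$. Hence $\mathbb E\nabla^2V\preceq(2/s)I$ by (F1). Applying (12) to linear functions of $g$ yields $\mathrm{Cov}(g)\preceq(C/s)I$.

The planar bound in (F1) gives $\sup_xp_j(x)\mathbb E[(\theta_j^TF)^2\mid x_j=x]\le(C/s)\mathbb E(\theta_j^TF)^2$. Therefore

$$\mathbb E|F|^2_{\nabla^2V}\le(C/s)\,\mathbb E|F|^2\le C/s .$$

Finally, $\nabla(F^Tg)=\Sigma^{-1/2}GPg+(\nabla^2V)F$, and $\mathbb E|GPg|^2\le\|\mathrm{Cov}(g)\|$. So (12) gives $\mathrm{Var}(F^Tg)\le C/s$. ∎

**Theorem 8** *For every fixed $X$, and $y$ drawn from (1), we have $\mathrm{Cov}(\pi_y)\preceq\Theta A_0^{-1}$ with probability at least $1-2e^{-L}$.*

Proof. Obtain $H_t$ from $X^TX$ by truncating its eigenvalues at $t$. Let $P_t=dH_t/dt$ be the projector onto the eigenvalues above $t$. Draw $u$ from the prior and observe $dY_t=P_t(u\,dt+d\mathsf B_t)$, with $\mathsf B$ a Brownian motion.

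The posterior at time $t$ is proportional to $\exp(-\frac12|u|^2_{H_t}+Y_t^Tu-V(u))$, so Lemma 7 applies to it. For $t\ge\|X\|^2$, the variable $Y_t$ is distributed as $X^Ty$. The posterior covariance obeys the localization equation (see Klartag & Lehec, 2024)

$$d\Sigma_t=\sum_k\Sigma_t^{1/2}T_k\Sigma_t^{1/2}\,d\tilde{\mathsf B}_k-\Sigma_tP_t\Sigma_t\,dt ,$$

where $\tilde{\mathsf B}$ is the innovation process.

For $i+i'=p$, Young's inequality in an eigenbasis gives $\operatorname{tr}(\Sigma^iT_k\Sigma^{i'}T_k)\le\operatorname{tr}(\Sigma^pT_k^2)$. By Itô's formula, for each integer $p\ge2$, the drift of $\operatorname{tr}\Sigma_t^p$ is at most $p^2\nu_t\operatorname{tr}\Sigma_t^p$.

Let $s^2=CL^2$ be the bound of Lemma 6. First take $p=\lceil2L\rceil$, and stop when $\|\Sigma_t\|$ reaches $e^2s^2$. Until then $\nu_t\le Cs^2$. At time $t_0=c/(ps^2)$, the stopped trace therefore has expectation at most $ns^{2p}e^p$. So stopping occurs by $t_0$ with probability at most $ne^{-p}\le e^{-L}$.

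After $t_0$, Lemma 7 bounds $\nu_t$ by a deterministic function with integral

$$C\int_{t_0}^1t^{-1}dt+C\int_1^\infty t^{-3/2}dt\le C\log L .$$

Hence, for every integer $p\ge2$,

$$\mathbb E\big[\operatorname{tr}\Sigma_\infty^p;\ \|\Sigma_{t_0}\|\le e^2s^2\big]\le n(e^2s^2)^pe^{Cp^2\log L}.$$

Outside a further event of probability $e^{-L}$, we get $\|\Sigma_\infty\|\le e^2s^2\exp(2L/p+Cp\log L)$. Choose $p=1+\lceil\sqrt{L/\log L}\rceil$. ∎

### 4.2. Screening

Define the screened posterior and a confidence region by

$$\tilde\pi_y(u)\propto\exp\Big(-\tfrac12|Xu|^2+h^Tu-\sum_{j\in\mathcal A}|b_j^Tu|\Big),\qquad \mathcal K=\{u:|b_j^T(u-\hat u)|\le Rk_j\ \text{for all }j\}.$$

**Lemma 9** *With probability at least $1-Ce^{-L/2}$ over $y$, the following hold.*

*(a) $\tilde\pi_y$ is normalizable, $\tilde\pi_y(\mathcal K^c)\le2e^{-L/2}$, and $\mathrm{TV}(\tilde\pi_y,\pi_y)\le2e^{-L/2}$.*

*(b) In coordinates where $M=I$, the active potentials satisfy the second condition in (3).*

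Proof. We have $u-\hat u=A_1^{-1}(A_0u-X^T(y-Xu))$. Under (1) this vector is centered and log-concave. By Lemma 6,

$$\mathrm{Cov}(u-\hat u)\preceq CL^2A_1^{-1}. \tag{13}$$

By (F1) and the choice of $R$, $\Pr(u\notin\mathcal K)\le e^{-L}$. Put $\delta=e^{-L/2}$. Then $\pi_y(\mathcal K^c)\le\delta$ with probability at least $1-\delta$.

(a) Let $\mathcal K_t$ be the $t$-fold dilate of $\mathcal K$ about $\hat u$. On $\mathcal K_3$, all inactive responses have their predicted signs, so the two densities are proportional there.

For $t\ge3$, restrict the screened density to the bounded set $\mathcal K_t$ and normalize it. Let $\delta_t$ be its mass outside $\mathcal K$. By (F2),

$$\delta_t\le\delta+\delta_t^2/(1-\delta_t).$$

Since $\delta_t$ is continuous and $\delta_3\le\delta$, it can never reach $2\delta$. Letting $t\to\infty$ proves normalizability and the mass bound. The two laws have the same conditional law on $\mathcal K$, which gives the bound in total variation.

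(b) Let $\tilde\theta_j=A_1^{-1/2}b_j/\kappa_j$. We must show that $\sum_{j\in\mathcal A}\kappa_j\tilde\theta_j\tilde\theta_j^T\preceq\Lambda I$.

If $u\in\mathcal K$, every active $j$ satisfies $|x_j|\le r_j:=8R\kappa_j/c_j$. Because $A_1\succeq A_0$, we also have

$$\kappa_j\le c_j,\qquad \sum_j(\kappa_j^2/c_j)\tilde\theta_j\tilde\theta_j^T\preceq I. \tag{14}$$

Fix a dyadic $\eta\in[\frac12n^{-1/2},1]$. By the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986), the unit ball contains an $\eta/2$-net for the norm $\max_j|\tilde\theta_j^Ta|$, of cardinality at most $\exp(CL/\eta^2)$.

For each net point $a'$, apply (5) to the prior, with weights $a_j=(\kappa_j/c_j)1_{\{|\tilde\theta_j^Ta'|\ge\eta/2\}}$. By (14), $S\le32R/\eta^2$. Take $t=CL/\eta^2$ and a union bound. With probability at least $1-e^{-L}$, for all $\eta$ and all net points,

$$\sum_{j:\,|\tilde\theta_j^Ta'|\ge\eta/2}\kappa_j1_{\{|x_j|\le r_j\}}\le CR/\eta^2 .$$

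Now let $a$ be any unit vector, and assume $u\in\mathcal K$. The active indices with $|\tilde\theta_j^Ta|\in(\eta,2\eta]$ contribute at most $CR$ to $\sum_{j\in\mathcal A}\kappa_j(\tilde\theta_j^Ta)^2$. There are $O(L)$ such levels. The remaining indices contribute at most $n^{-1}\sum_j\kappa_j\le1$. The total is at most $CRL\le\Lambda$. ∎

## 5. Convergence of the Double Loop Algorithm

Call $y$ *good* if the conclusions of Lemma 9 hold. From now on we use coordinates in which $M=I$, write $b_j=c_j\theta_j$ in these coordinates, and sum over active indices only. For good $y$, the inner loop targets

$$\rho_z(u)\propto\tilde\pi_y(u)\,e^{-\alpha|u-z|^2/2}.$$

For every $z$, this density belongs to $\mathcal P(1)$, with $H=X^TX+\alpha I\succeq\alpha I$.

### 5.1. The Inner Loop

Let $K$ be the channel that draws the weights $w$ given $u$. Its Fisher information is unbounded at the kinks. We avoid this difficulty by simulating $K$ from a Gaussian channel whose precision does not depend on $u$.

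Let $\Pi$ be a Poisson process of pairs $(j,r)$ with intensity $\sqrt{8/\pi}\,c_j\,dr$. For each pair, observe $o\sim\mathcal N(x_j,r^2)$. Given $\Pi$, this is a Gaussian channel $G_\Pi$ with precision

$$W=\sum_{(j,r)\in\Pi}\theta_j\theta_j^T/r^2 .$$

Retain each pair with probability $e^{-o^2/2r^2}$. Given $u$, the retention probability is $2^{-1/2}e^{-x_j^2/4r^2}$. After multiplying their scales by $\sqrt2$, the retained pairs have exactly the intensity (4). By data processing,

$$\mathrm{KL}(fK\|\rho K)\le\mathbb E_\Pi\,\mathrm{KL}(fG_\Pi\|\rho G_\Pi). \tag{15}$$

**Lemma 10** *The matrix $N=W(L^2I+W)^{-1}$ satisfies $\mathbb EN\preceq(40/L)I$.*

Proof. For a unit vector $a$,

$$L^2a^TNa=\min_b\ \big\{L^2|a-b|^2+|b|_W^2\big\}.$$

Put $r_0=1/L$ and $r_1=r_0/n$. A pair with scale below $r_1$ occurs with probability at most $2r_0$. In that case we use $N\preceq I$. In what follows we omit such pairs.

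Let $Q_r$ be the product of the projectors $I-\theta_j\theta_j^T$ over pairs with scale in $[r_1,r)$, applied from the largest scale to the smallest. It is a contraction, and

$$\mathbb EQ_r=\exp\Big(-\sqrt{8/\pi}\,(r-r_1)\sum_jc_j\theta_j\theta_j^T\Big)\succeq(1-2r)I .$$

Hence $\mathbb E|(Q_r-I)v|^2\le4r|v|^2$ for every fixed $v$.

Choose $b=Q_{r_0}a$, so that $\mathbb E|a-b|^2\le4r_0$. Pairs with scale above $r_0$ are independent of $b$, and contribute at most $2/r_0$ to $\mathbb E|b|_W^2$.

For the other pairs we use the Mecke formula. After inserting a pair $(j,r)$, we have $b=Q_r(I-\theta_j\theta_j^T)v$. Here $|v|\le1$, and $v$ is independent of $Q_r$ and does not depend on $j$. Since

$$\theta_j^Tb=\theta_j^T(Q_r-I)(I-\theta_j\theta_j^T)v,$$

condition (3) gives

$$\sum_jc_j\mathbb E(\theta_j^Tb)^2\le2\,\mathbb E|(Q_r-I)v|^2+2\sum_jc_j\,\mathbb E(\theta_j^Tv)^2\,\mathbb E|(Q_r-I)\theta_j|^2\le16r .$$

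These pairs thus contribute at most $2\int_{r_1}^{r_0}16r^{-1}dr=32\log n$. Altogether, $\mathbb E\,a^TNa\le8/L+32L^{-2}\log n\le40/L$. ∎

**Lemma 11** *If $\rho\in\mathcal P(1)$ and $H\succeq\alpha I$, then for every law $f$,*

$$\mathrm{KL}(fK\|\rho K)\le\Big(1-\frac{\alpha}{8L^2}\Big)\mathrm{KL}(f\|\rho)+3ne^{-L}.$$

Proof. We first establish two inequalities for laws whose density ratio to the reference measure is Lipschitz and bounded away from zero and infinity. Both extend to all laws by approximation and lower semicontinuity of relative entropy.

First, let $\rho'\in\mathcal P(L^2+1)$ have Gaussian part at least $L^2I$. Apply (10) with $N$ from Lemma 10. We have $N^2\preceq N$ and $|(I-N)\Delta|_W^2\le L^2|\Delta|_N^2$. In (6), $1/\ell$ is of order $L^2$. The field $\Delta$ does not depend on $\Pi$, so averaging as in (15) gives

$$\mathrm{KL}(f'K\|\rho'K)\le\frac CL\,\mathbb E_{\rho'}\big[L^2|\Delta|^2+\mathcal E\big]+3ne^{-L}\le\tfrac12\mathrm{KL}(f'\|\rho')+3ne^{-L}. \tag{16}$$

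The last step uses (9) and that $L$ is large.

Second, let $Z\sim\mathcal N(u,L^{-2}I)$. Apply (10) with $W=L^2I$ and $N=(1-t)I$, where $t=\alpha/(2L^2)$. By convexity of $\chi$ and (9),

$$\mathrm{KL}(f_Z\|\rho_Z)\le(1-t+t^2L^2/\alpha)\,\mathrm{KL}(f\|\rho)=\Big(1-\frac{\alpha}{4L^2}\Big)\mathrm{KL}(f\|\rho). \tag{17}$$

Now reveal $Z$ in addition to $w$, and apply (16) to the conditional laws of $u$ given $Z$. The chain rule yields

$$\mathrm{KL}(fK\|\rho K)\le\mathrm{KL}(f_Z\|\rho_Z)+\tfrac12\big[\mathrm{KL}(f\|\rho)-\mathrm{KL}(f_Z\|\rho_Z)\big]+3ne^{-L}.$$

Insert (17). ∎

The first inner draw comes from the Gaussian part of $\rho_z$. Since $|\nabla V|^2\le n$, the log-Sobolev inequality for $\alpha$-strongly log-concave measures bounds its relative entropy to $\rho_z$ by $n/(2\alpha)$. Drawing $v$ given $w$ cannot increase relative entropy. By Lemma 11 and Pinsker's inequality, for good $y$ and every $z$, the inner loop returns a law within total variation

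$$CL\sqrt{n/\alpha}\;e^{-L/2} \tag{18}$$

of $\rho_z$.

### 5.2. The Outer Loop

A covariance bound ordinarily controls only small perturbations. The next lemma turns a covariance bound at one point $z$ into contraction from every other point $z'$. This is why no warm start is needed.

Write $\Phi=\mathrm{id}-\nabla\Psi$ for Step 3. Put $\tau=4R\Lambda$ and $\omega=c\alpha/(\tau^2L^3)$, with $c$ a small constant.

**Lemma 12** *Let $y$ be good and $\mathrm{Cov}(\rho_z)\preceq I/(2\alpha)$. For every $z'$, the optimal quadratic coupling of $u^*\sim\rho_z$ and $v\sim\rho_{z'}$ satisfies*

$$\mathbb E\big[|\Phi(v)-u^*|^2;\ u^*\in\mathcal K\big]\le\frac{|z-z'|^2+ne^{-L/2}}{1+\omega}.$$

Proof. Write $v=u^*+\Delta(u^*)$, and set

$$D=\mathbb E\Delta,\qquad d^2=\mathbb E|\Delta|^2,\qquad \mathcal R=\mathbb E\big[\tfrac12|X\Delta|^2+\chi(\Delta)+\mathcal E\big],\qquad \Xi=\sum_jc_j(|\theta_j^T\Delta|-\tau)_+^2 .$$

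By (9), $\mathrm{KL}(\rho_{z'}\|\rho_z)=\alpha d^2/2+\mathcal R$ and $\mathrm{KL}(\rho_z\|\rho_{z'})\ge\alpha d^2/2$. The two laws differ by a linear tilt, so the sum of these entropies is $\alpha(z'-z)^TD$. Using $2(z'-z)^TD\le|z-z'|^2+|D|^2$, we obtain

$$d^2+\mathbb E|\Delta-D|^2+\mathcal R\le|z-z'|^2. \tag{19}$$

By hypothesis and Lemma 3, the Fisher matrix of $\rho_z$ is at least $2\alpha I$. Subtracting its term $\alpha I$ gives

$$\alpha|D|^2\le|XD|^2+\sum_j2c_jp_j(0)(\theta_j^TD)^2 .$$

Here $|XD|^2\le2\mathcal R$. For the sum, use

$$s^2\le2(\tau/\ell)^2\min\{s^2,\ell^2\}+2(|s|-\tau)_+^2 .$$

Bound the first part by (7), with $1/\ell=C_1L$. Bound the second by $p_j(0)\le1$ and Jensen's inequality. Since $d^2=|D|^2+\mathbb E|\Delta-D|^2$, the choice of $\omega$ gives

$$\omega d^2\le\mathbb E|\Delta-D|^2+\mathcal R+\tfrac12\mathbb E\Xi+ne^{-L/2}.$$

Combining this with (19),

$$(1+\omega)d^2-\tfrac12\mathbb E\Xi\le|z-z'|^2+ne^{-L/2}. \tag{20}$$

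Step 3 removes the term in $\Xi$. As $k_j/\Lambda\in[c_j,2c_j]$, we can write

$$2\Psi(v)=\sum_jc_j'\big(|\theta_j^T(v-\hat u)|-t_j\big)_+^2,\qquad c_j'\in[c_j/2,c_j],\qquad t_j\le\tau/2 .$$

By (3), $|\nabla\Psi|^2\le2\Psi$. If $u^*\in\mathcal K$, then $|\theta_j^T(u^*-\hat u)|\le t_j$ for all $j$. It follows that $\nabla\Psi(v)^T(v-u^*)\ge2\Psi(v)\ge\Xi/2$, and so

$$|\Phi(v)-u^*|^2\le|\Delta|^2-2\Psi(v)\le|\Delta|^2-\Xi/2 .$$

The right side is nonnegative everywhere, by (3). The expectation in the lemma is therefore at most $d^2-\frac12\mathbb E\Xi$, and (20) finishes the proof. ∎

### 5.3. Proof of Theorem 1

Data that are not good contribute at most $Ce^{-L/2}$ to the error. In the rest of the proof, probabilities include the average over $y$, restricted to good $y$. By (18), replacing every inner loop by an exact draw from $\rho_z$ costs at most $n_{\rm out}CL\sqrt{n/\alpha}\,e^{-L/2}$.

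*A reference chain.* Let $u_0^*\sim\tilde\pi_y$, $z_k^*\sim\mathcal N(u_k^*,I/\alpha)$ and $u_{k+1}^*\sim\rho_{z_k^*}$. This chain is stationary. Couple it to the algorithm by using the same noise in Step 1, followed by the optimal coupling of the conditional draws. Then $z_k-z_k^*=u_k-u_k^*$.

Declare failure in any of the following cases:

* $|u_0^*-\hat u|^2>e^{CL}$;
* $u_k^*\notin\mathcal K$ for some $k$;
* $\mathrm{Cov}(\rho_{z_k^*})\not\preceq I/(2\alpha)$ for some $k$.

By (13) and Lemma 9, the first case, and the second for each fixed $k$, have probability at most $Ce^{-L/2}$.

For the third, let $(u,y)$ follow (1), and add the observation $z\sim\mathcal N(u,(\alpha M)^{-1})$. Since $M$ does not depend on $y$, this is again a model with a fixed design. Call its posterior $\pi_{y,z}$. By Theorem 8 and (F3), with probability at least $1-2e^{-L}$,

$$\mathrm{Cov}(\pi_{y,z})^{-1}\succeq\tfrac12(A_0/\Theta+X^TX)\succeq M/(2\Theta\Lambda^2).$$

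For good $y$, the joint laws of $(u,z)$ generated from $\pi_y$ and from $\tilde\pi_y$ differ by at most $2e^{-L/2}$ in total variation. Under either law, then, $\mathrm{TV}(\pi_{y,z},\rho_z)\le1/4$ except with probability $Ce^{-L/2}$.

In that case, consider a one-dimensional marginal with standard deviation $s$ under $\pi_{y,z}$. By Chebyshev's inequality, $\rho_z$ gives mass at least $1/2$ to an interval of length $4s$. By (F1), its standard deviation is at most $8s$. Thus

$$\mathrm{Cov}(\rho_z)\preceq128\,\Theta\Lambda^2I=I/(2\alpha).$$

The total failure probability is therefore at most $Cn_{\rm out}e^{-L/2}$.

*Contraction.* Let $e_k$ be the expectation of $|u_k-u_k^*|^2$ on the event that no failure has occurred up to the draw of $u_k^*$. Then $e_0\le e^{CL}$, and Lemma 12 gives

$$e_{k+1}\le(e_k+ne^{-L/2})/(1+\omega).$$

As $n_{\rm out}\ge CL/\omega$, we have $e_k\le2ne^{-L/2}/\omega$ at the start of the last outer iteration.

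The derivation of (19) did not use the covariance hypothesis. It shows that $|D|\le|z-z'|$, hence $\mathrm{KL}(\rho_{z'}\|\rho_z)\le\alpha|z-z'|^2$, for all $z,z'$. By Pinsker's inequality, the last draw can be coupled to the reference draw so that they differ, in the absence of failure, with probability at most $\sqrt{e_k}$. The reference draw has law $\tilde\pi_y$, which is within $2e^{-L/2}$ of $\pi_y$.

Adding all errors, including that of the preparation,

$$\mathbb E_y\mathrm{TV}(\hat\pi_y,\pi_y)\le\sqrt n\,\exp\big(C\sqrt{L\log L}-L/4\big).$$

Since $n\le q$, this is at most $\varepsilon$ when $L$ is a sufficiently large multiple of $\log(q/\varepsilon)$. The number of solves is $O(L\log L+n_{\rm out}n_{\rm in})\le\exp(C\sqrt{L\log L})$. ∎

## 6. Discussion

For fixed designs and model-drawn data, subpolynomially many weighted least squares problems give access to the true SLM posterior. The variational Gaussian fit to the prior supplies the metric, and sampling removes the approximation error. Sometimes every row of $X$ and $B$ is a multiple of a coordinate vector or of a difference of two, as in total variation denoising or inpainting on a graph. All systems are then diagonally dominant, a class with nearly linear time solvers (Spielman & Teng, 2014). We have counted exact solves and have not analyzed solver or rounding error. The constants and logarithmic factors were chosen for the proof and are not practical settings.

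The assumption on the data tolerates some misspecification. If the law of $y$ has density at most $D$ relative to the model, the error is at most $D\varepsilon$. Removing the assumption entirely would be a much stronger result. Take $X=\eta I$ and $y=\eta^{-1}B^T\mathbf 1$. As $\eta\to0$, the posterior of $\eta u$ converges to a standard Gaussian restricted to $\{v:Bv\ge0\}$, whenever this cone has nonempty interior. The worst case thus contains Gaussian sampling on general pointed polyhedral cones.

Two questions remain open. Theorem 8 is the only source of a factor that is not polylogarithmic, so a polylogarithmic bound there would give a polylogarithmic number of solves. Also, our proof requires the design to be independent of the data. It covers the scoring of candidates after a fixed design, but not the later rounds of a sequential one.
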